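# Exact thermodynamic cost of maintaining a record of a hidden environment

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous memory that sees its environment only through a sensor needs a steady supply of work. We determine this work exactly for finite Markov networks with reversible channels and no cap on transition rates. For a two-state environment, the least power that maintains a prescribed joint distribution of environment, sensor and memory is the nonpredictive information rate plus an explicit integral. This power is attained or approached by a chain that orders the memory states by their posteriors. Every minimizing network obeys detailed balance at fixed sensor value. For any finite irreducible environment, with or without feedback, the best trade-off between mean reward and power, over all network sizes and topologies, equals the value of a Bellman problem on posteriors. This gives a variational formula for the whole prediction–power curve and a complete family of second laws. Finally, consider a binary signal that switches at rate $\gamma$ and is read by a sample-and-hold sensor with frequency $f$ and accuracy $\eta$. When $f\sqrt{1-\eta^2}<2\gamma$, we obtain in closed form, at every power, the least error probability of a guess read from the memory alone.

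## 1. Introduction.

The power used by a memory is at least $k_BT$ times the rate $\ell$ at which its information about the input becomes obsolete [1–4]. Marzen and Crutchfield noted that this bound comes with no guarantee of tightness [5]. Other work optimizes prediction within particular families of networks [6–8] or bounds the lag of a given network [9]. Dobrynin and Stroujkova [10] recently treated memories of arbitrary size driven by a sample-and-hold sensor. With capped rates and total power $P\to0$, they showed that the best predictive information is of order $P^2$ for two memory states and $P/\ln(1/P)$ for three or more. At finite power, they report feasible designs but no certified optimum. Two questions remain. What exactly does a given record cost? What is the best that any network can do with a given power?

We answer the first question for a two-state environment $Y=\pm1$ and any finite sensor $Z$. If transition rates are not capped, the least power that maintains a joint distribution $p$ of environment, sensor and memory is

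$$\frac{P_{\min}(p)}{k_BT}=\ell(p)+\sum_z\int_{-1}^{1}\frac{J_z(x)^2}{D_z(x)}\,dx. \tag{1}$$

Here $x$ is a level of the conditional bias $\langle Y\mid Z,M\rangle$. The functions $J_z$ and $D_z$ are finite sums, given in Eq. (4), that involve no memory rates. We answer the second question for every finite irreducible environment by the variational principle in Eq. (10).

The integral in Eq. (1) has the form of Joule heating. As a record ages, memory transitions must carry a probability current $J$ from one level of confidence to another. If the memory saw everything, fast transitions could carry this current with negligible dissipation [11]. With a hidden environment, fast transitions also mix states that hold different information about $Y$. The sensor replaces lost information only at a finite rate $D$, which therefore acts as a conductance.

The proofs draw on several earlier ideas. The condition $D\ge0$ is an infinitesimal form of Blackwell's order [12]. Transitions between neighbors in likelihood order appear in finite-memory testing [13] and in continuous thermomajorization [14], where the objectives are error and reachability. Exact maintenance costs are known for a distribution or a stored message exposed to fixed noise [15,16], without a hidden signal to track. Optimization over posteriors is standard in partially observed control [17] and information design [18]. Bellman equations with information costs or memory limits appear in [19,20]. Here the cost is the physical work of the controller, and the controller's size is free.

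## 2. Model and Results

We use the memory model of [10], extended to general inputs and to feedback. The pair $(Y,Z)$ takes values in a finite product set. Each memory state $i=1,\dots,n$ carries an action $u_i$ from an arbitrary set. While $M=i$, the pair $(Y,Z)$ evolves with an irreducible generator $Q_{u_i}$ and earns reward at rate $r_{u_i}(y,z)$. Without feedback, $Q$ does not depend on the action, which is then simply a readout.

The memory jumps at rates $w^z_{ij}$ that depend on the sensor value but not on $Y$. Channels are reversible, meaning that $w^z_{ij}>0$ exactly when $w^z_{ji}>0$. The stationary distribution is $p_i(y,z)=\Pr(Y=y,Z=z,M=i)>0$, and the memory power is

$$P_m=k_BT\sum_z\sum_{i\ne j}a_z(i)\,w^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}},\qquad a_z(i)=\sum_y p_i(y,z). \tag{2}$$

We allow disconnected networks with any positive weights on their components. Weak links reconnect them with an arbitrarily small change of $p$ and $P_m$.

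Regard $p_i$ as a row vector. Jumps of $(Y,Z)$ change it at the rate $s_i$, which also determines $\ell$:

$$s_i=p_iQ_{u_i},\qquad \ell=-\sum_{i,y,z}s_i(y,z)\ln a_z(i). \tag{3}$$

Without feedback, $\ell=-\partial_\tau I(M_t;Z_{t+\tau})|_{\tau=0^+}$ is the nonpredictive information rate [1,5].

A *record* is a positive distribution $p$, with its actions, such that $\sum_is_i=0$. Without feedback, this just says that its $(Y,Z)$ marginal is stationary. We define $P_{\min}(p)$ as the smallest limiting power of memories whose stationary distributions converge to $p$, and as $+\infty$ if there are none.

For $Y=\pm1$, let $h_z(i)=\langle Y\mid Z=z,M=i\rangle$ and set

$$J_z(x)=\sum_{i:\,h_z(i)<x}\ \sum_y s_i(y,z),\qquad D_z(x)=\sum_{i:\,h_z(i)<x}\ \sum_y (x-y)\,s_i(y,z). \tag{4}$$

We read $J^2/D$ as $0$ if $J=D=0$, and as $+\infty$ in every other case with $D\le0$.

**Theorem 1 (cost of a record).** *For a two-state environment and uncapped rates, Eq. (1) holds for every record. Suppose that the cost is finite and that, for each $z$, the biases are distinct. Label the states so that $h_1<\dots<h_n$ for the given $z$. Then $p$ is maintained exactly, at power $P_{\min}(p)$, by the chain*

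$$w^z_{k,k+1}=\frac{D_z(h_{k+1}^-)}{a_z(k)\,(h_{k+1}-h_k)},\qquad w^z_{k+1,k}=\frac{D_z(h_k^+)}{a_z(k+1)\,(h_{k+1}-h_k)}. \tag{5}$$

*If some biases coincide, a finite cost is approached by chains with fast links between the tied states. Every network that attains the minimum obeys detailed balance at each fixed $z$.*

Thus, for a binary environment, driven cycles and shortcuts never improve the trade-off, whatever the task, power or number of states. Theorem 1 also decides when the bound $P_m\ge k_BT\ell$ is tight. A record of finite cost saturates it exactly when $J_z=0$ almost everywhere for all $z$. For the sample-and-hold sensor with perfect readings, this fails whenever the memory knows anything about $Y$ beyond the held value (Section S3.3).

We now allow any number of environmental states. At a price $\mu>0$ per unit of work, the best net reward is

$$V(\mu)=\sup\,\big[\langle r\rangle-\mu P_m\big], \tag{6}$$

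where the supremum runs over all finite memories.

For a vector $v(y,z)$, write $v^z$ for its block at fixed $z$. The posterior of state $i$ is $\rho_z(i)=p_i^z/a_z(i)$. Consider the posteriors that an ideal Bayesian observer, started from stationarity, can hold while the sensor reads $z$. Let $K_z$ be the relative interior of their convex hull. This set depends only on the generators $Q_u$ (Section S5).

A *potential* assigns to each $\rho\in K_z$ a vector $\varphi_z(\rho)$ indexed by $y$. It is *admissible* if, for all $z$, all $\rho,\rho'\in K_z$ and all $F,F'>0$,

$$(F\rho-F'\rho')\cdot[\varphi_z(\rho')-\varphi_z(\rho)]\le(F-F')\ln(F/F'). \tag{7}$$

For continuously differentiable potentials, this is equivalent to a local condition in every tangent direction $e$:

$$(\rho\cdot\partial_e\varphi_z)^2\le4\,e\cdot\partial_e\varphi_z. \tag{8}$$

Each admissible potential gives a second law for memories whose posteriors lie in its domain:

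$$\frac{P_m}{k_BT}\ge\ell-\sum_{i,z}s_i^z\cdot\varphi_z(\rho_z(i)). \tag{9}$$

The choice $\varphi=0$ gives the bound of [1]. The choice $\varphi=\ln\rho$ gives the learning rate bound [2,3] for the pair $(Y,Z)$.

**Theorem 2 (thermodynamic Bellman principle).** *For any finite environment and sensor with irreducible generators $Q_u$, uncapped memory rates, and any $\mu>0$ with $V(\mu)<\infty$,*

$$V(\mu)=\min_{\varphi\ \mathrm{admissible}}\ \sup_{v,u}\Big\{v\cdot r_u+\mu k_BT\sum_z(vQ_u)^z\cdot\big[\varphi_z(\rho_z)+\mathbf 1\ln a_z\big]\Big\}. \tag{10}$$

*Here $v$ runs over probability vectors with blocks $v^z=a_z\rho_z$, where $a_z>0$ and $\rho_z\in K_z$. The minimum is attained.*

No network appears on the right side of Eq. (10). The theorem shows that the family (9) is complete: any inequality $P_m\ge\langle r\rangle-\text{const}$ that holds for all memories is certified by a single potential. The value $V(\mu)$ is also approached from below by finite convex programs, so the search over networks involves no spurious local optima (Section S6).

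If $\rho\cdot\partial_e\varphi_z=0$, Eq. (8) says that $\varphi_z$ is the gradient of a convex value function, as in classical partially observed control [17]. Thermodynamics enters Eq. (10) through the relaxation of this condition and through the term $\ln a_z$.

For prediction without feedback, take the action to be a forecast and the reward to be its logarithmic score. The largest predictive information $G_\tau=I(M_t;Y_{t+\tau})$ at memory power $P_m>0$ is then

$$G^*_\tau(P_m)=\inf_{\mu>0}\,[V(\mu)+\mu P_m]. \tag{11}$$

If each observation costs $E_s$, as in [10], one sets $P_m=P-fE_s$ and maximizes over $f$.

Finally, we solve one trade-off explicitly in the model of [10]. There $Y=\pm1$ flips at rate $\gamma$, and $Z=\pm1$ flips at rate $f(1-\eta YZ)/2$ with $0<\eta\le1$. With $\lambda=2\gamma$, the sensor correlation and the mean rate of sensor changes are

$$\bar m=\langle YZ\rangle=\frac{\eta f}{f+\lambda},\qquad \nu=\frac f2(1-\eta\bar m). \tag{12}$$

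**Theorem 3 (least error at every power).** *In this model, let $f\sqrt{1-\eta^2}<2\gamma$. Let $U=\pm1$ be a guess of $Y_{t+\tau}$ read from the state $M_t$ of any finite memory. Write its error probability as $(1-e^{-\lambda\tau}\bar m c)/2$. Then $|c|<1$ and*

$$P_m\ge k_BT\,\nu\,c\ln\frac{1+c}{1-c}. \tag{13}$$

*For every $|c|<1$, a two-state memory approaches equality as its rates tend to infinity.*

The hypothesis covers every $f\le2\gamma$, and every $f$ when $\eta=1$. Two states are far from optimal for predictive information from rare observations [10], yet no larger network guesses the sign of the environment more cheaply. At fixed $c$, the work per sensor change in Eq. (13) does not depend on $f$. The logarithmic penalty of [10] is therefore a cost of knowing how reliable the guess is.

## 3. Conclusions.

For a two-state environment and uncapped rates, the cost of a record has two parts. One is the known information rate. The other is the dissipation of the current that updates the memory's confidence, and it remains even when rates can be chosen freely. Both can be computed from a stationary snapshot and the input dynamics.

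For general finite environments, including feedback, admissible potentials determine the optimum over all finite networks. An optimality claim can then be established by exhibiting one network and one potential.

**Supplementary Material**

Proofs of Theorems 1–3 and their domain of validity follow the references.

# Supplementary Material

## S1. Stationary equations and entropy balance

We set $k_BT=1$. Define the fluxes $F^z_{ij}=a_z(i)w^z_{ij}$ and the function $\Psi(F,F')=(F-F')\ln(F/F')$, with $\Psi(0,0)=0$. This function is nonnegative, convex and homogeneous of degree one.

**Balance of posteriors.** Memory rates do not depend on $Y$, so a jump out of state $i$ carries the posterior of that state. The stationary master equation reads

$$s_i^z=\sum_{j\ne i}\big[F^z_{ij}\,\rho_z(i)-F^z_{ji}\,\rho_z(j)\big]. \tag{S1.1}$$

Conversely, any positive distribution and reversible fluxes that satisfy Eq. (S1.1) define a memory.

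**Work.** Insert $w^z_{ij}=F^z_{ij}/a_z(i)$ into Eq. (2) and use Eq. (S1.1) summed over $y$. This gives

$$P_m=\ell+\Sigma,\qquad \Sigma=\sum_z\sum_{i<j}\Psi(F^z_{ij},F^z_{ji}). \tag{S1.2}$$

The first term is a sum over states, $\ell=\sum_i\ell(p_i,u_i)$, with

$$\ell(v,u)=-\sum_z\big[(vQ_u)^z\cdot\mathbf 1\big]\ln(v^z\cdot\mathbf 1).$$

Since $vQ_u\cdot\mathbf 1=0$, the function $\ell(v,u)$ is homogeneous of degree one in $v$.

**Learning rate.** Suppose there is no feedback. Let $\pi$ be the stationary law of $X=(Y,Z)$, and let $\kappa_x$ be the law of $M$ given $X=x$. The same calculation, conditioned on $x$ instead of $z$, gives the known bound [2,3]

$$P_m\ge-\sum_is_i\cdot\ln p_i=\sum_{x\ne x'}\pi(x)Q(x,x')\,D_{\rm KL}(\kappa_x\|\kappa_{x'})\ge0. \tag{S1.3}$$

## S2. Two limiting constructions

A *component* of a memory is a connected component of the graph formed by the channels of all sensor values. Each $Q_u$ is irreducible and channels are reversible, so the joint chain is irreducible on each component. A memory is *full* if all rates $w^z_{ij}$ with $i\ne j$ are positive.

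**Lemma 1 (weak links).** *Every memory is a limit, in distribution and in power, of full memories.*

*Proof.* Give each missing channel $i\to j$ the rate $\varepsilon\Pr(M=j)$, and let $p^\varepsilon$ be the new stationary law. Balance of the flux out of an old component $B$ gives

$$p^\varepsilon(B)[1-p(B)]=[1-p^\varepsilon(B)]\,p(B),$$

so $p^\varepsilon(B)=p(B)$. Any limit point of $p^\varepsilon$ is stationary for the old rates and has the old component weights. It therefore equals $p$. The work of the old channels converges, and that of the new channels is $O(\varepsilon)$. ∎

**Lemma 2 (equal posteriors).** *Let $p$ be a record. For each $z$, group the states into classes of equal posterior. Suppose that reversible fluxes $F$, joining states of different classes, satisfy Eq. (S1.1) summed over each class. Then there are memories whose distributions converge to $p$ and whose powers converge to $\ell(p)+\sum\Psi(F^z_{ij},F^z_{ji})$.*

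*Proof.* Between classes, use the rates $F^z_{ij}/a_z(i)$. Within each class, join the states along a path with rates $w^z_{ij}=\Lambda a_z(j)$. Let $p^\Lambda$ be the stationary law with the same component weights as $p$. Let $p^\infty$ be a limit point as $\Lambda\to\infty$.

Dividing the master equation by $\Lambda$ shows that, for fixed $(y,z)$, $p_i^\infty(y,z)$ is proportional to $a_z(i)$ within each class. The same is true of $p$, because posteriors in a class are equal. Summing the master equation over a class removes the terms containing $\Lambda$. The class totals of $p^\infty$ are therefore stationary for a Markov chain on triples $(y,z,\text{class})$, with rates averaged using the weights $a_z(i)$. By hypothesis, the class totals of $p$ are stationary for the same chain. That chain is irreducible on each component, so $p^\infty=p$.

Stationarity of $p^\Lambda$ lets us write the power as

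$$\sum_{z}\sum_{i\ne j}a^\Lambda_z(i)\,w^z_{ij}\ln\frac{a_z(i)w^z_{ij}}{a_z(j)w^z_{ji}}-\sum_{i,y,z}s_i^\Lambda(y,z)\ln a_z(i).$$

The logarithm vanishes on the fast links. The remaining terms converge to the stated limit. ∎

## S3. Cost of a record of a two-state environment

### S3.1. Lower bound

Take any memory, fix $z$ and suppress it in the notation. For a channel $e=\{i,j\}$ with $h_i<h_j$, and for $h_i<x<h_j$, define

$$J_e=F_{ij}-F_{ji},\qquad D_e(x)=F_{ij}(x-h_i)+F_{ji}(h_j-x)>0.$$

Let $x$ differ from every bias. Sum Eq. (S1.1) over the states with $h_i<x$ and over $y$, first with weight $1$ and then with weight $x-y$. Channels with both ends below $x$ cancel. What remains is

$$J(x)=\sum_{e\text{ crossing }x}J_e,\qquad D(x)=\sum_{e\text{ crossing }x}D_e(x). \tag{S3.1}$$

The function $D_e$ is affine with slope $J_e$, and its values at $h_j$ and $h_i$ are in the ratio $F_{ij}/F_{ji}$. Hence

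$$\int_{h_i}^{h_j}\frac{J_e}{D_e}\,dx=\ln\frac{F_{ij}}{F_{ji}},\qquad \int_{h_i}^{h_j}\frac{J_e^2}{D_e}\,dx=\Psi(F_{ij},F_{ji}). \tag{S3.2}$$

Discard the channels between equal biases and apply the Cauchy–Schwarz inequality at each $x$:

$$\sum_{i<j}\Psi(F_{ij},F_{ji})\ge\int_{-1}^1\sum_{e\text{ crossing }x}\frac{J_e^2}{D_e}\,dx\ge\int_{-1}^1\frac{J^2}{D}\,dx. \tag{S3.3}$$

By Eq. (S1.2), the power of every memory is at least the right side of Eq. (1), evaluated at its own distribution.

Now let the distributions of a sequence of memories converge to $p$. Then $\ell$ converges, and $J(x)$ and $D(x)$ converge at every $x$ that is not a bias of $p$. With our conventions, $J^2/D$ is a nonnegative, lower semicontinuous function of $(J,D)$. Fatou's lemma gives the lower bound on $P_{\min}(p)$.

### S3.2. The optimal chain

Let $p$ be a record for which the integral is finite. Let $h_1<\dots<h_m$ be the distinct biases for a given $z$. On each gap $(h_k,h_{k+1})$, the function $J$ is constant and $D$ is affine with slope $J$.

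Finiteness forces $D\ge0$. If $D$ vanished at only one end of a gap, the integral would diverge logarithmically there. The fluxes

$$F_k=\frac{D(h_{k+1}^-)}{h_{k+1}-h_k},\qquad F_k'=\frac{D(h_k^+)}{h_{k+1}-h_k}$$

are therefore both positive or both zero. Use them as the upward and downward fluxes of a single channel between classes $k$ and $k+1$.

On that gap, $D_e$ and $D$ are affine with the same end values. Hence $D_e=D$ and $J_e=J$, and Eq. (S3.1) holds. It also holds outside $[h_1,h_m]$, because $\sum_is_i=0$. The weights $1$ and $x-y$ span all functions of the binary variable $y$. Taking differences across each $h_k$ therefore gives Eq. (S1.1) summed over class $k$. Both inequalities in Eq. (S3.3) are equalities for these fluxes.

Without ties, the fluxes define the memory (5). With ties, apply Lemma 2, attaching the channels to the ends of the fast paths. This proves Eq. (1).

### S3.3. Equality cases

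**Detailed balance.** Suppose a network attains the minimum. Equality in Eq. (S3.3) requires $F_{ij}=F_{ji}$ between equal biases. It also requires all channels crossing $x$ to share one value $J_e/D_e=\theta(x)$, for almost every $x$. Put $\theta=0$ where no channel crosses. Equation (S3.2) then gives

$$\ln\frac{w_{ij}}{w_{ji}}=\psi_j-\psi_i,\qquad \psi_i=\ln a(i)+\int_{-1}^{h_i}\theta\,dx.$$

This is detailed balance with weights $e^{\psi_i}$, which completes the proof of Theorem 1. ∎

**Perfect readings.** Take the sample-and-hold sensor with $\eta=1$, and let $z=+1$. No sensor change leads into $(y,z)=(-1,+1)$, so $s_i(-1,+1)=(\lambda+f)\,a(i)(h_i-\bar m)/2$. Consequently,

$$D(x)=-(1-x)J(x)+(\lambda+f)\sum_{i:\,h_i<x}a(i)(h_i-\bar m).$$

The biases average to $\bar m$, so the sum is negative between the smallest and largest bias. On that interval, $D\ge0$ forces $J<0$. The case $z=-1$ is symmetric. Thus $P_{\min}>\ell$ whenever $I(M;Y\mid Z)>0$.

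## S4. Admissible potentials

**Second laws.** Multiply Eq. (S1.1) by $\varphi_z(\rho_z(i))$ and sum over $i$:

$$-\sum_is_i^z\cdot\varphi_z(\rho_z(i))=\sum_{i<j}\big[F^z_{ij}\rho_z(i)-F^z_{ji}\rho_z(j)\big]\cdot\big[\varphi_z(\rho_z(j))-\varphi_z(\rho_z(i))\big].$$

Equations (7) and (S1.2) now give Eq. (9).

**Local form.** Put $e=\rho'-\rho$, $\rho_t=\rho+te$, $J=F-F'$ and $D_t=tF+(1-t)F'$. Then $F\rho-F'\rho'=J\rho_t-D_te$ for every $t$. If Eq. (8) holds, the left side of Eq. (7) is

$$\int_0^1\big[J\,\rho_t\cdot\partial_e\varphi-D_t\,e\cdot\partial_e\varphi\big]dt\le\int_0^1\frac{J^2}{D_t}\,dt=\Psi(F,F').$$

Conversely, insert $\rho'=\rho+\delta e$, $F'=1/\delta$ and $F=F'+J$ into Eq. (7). Divide by $\delta$ and let $\delta\to0$. This gives $J\rho\cdot\partial_e\varphi-e\cdot\partial_e\varphi\le J^2$ for all real $J$, which is Eq. (8). A similar equivalence between two-point and differential constraints occurs in optimal membrane design [21].

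## S5. Which posteriors a memory can hold

Let $Q_u^{zz'}$ denote the blocks of $Q_u$. An unnormalized Bayesian posterior is multiplied by $e^{tQ_u^{zz}}$ while the sensor holds $z$, and by $Q_u^{zz'}$ when it changes to $z'$.

Fix an action $u_0$ with stationary law $\pi$. Let $(C_z)$ be the smallest family of closed convex cones that contains the blocks $\pi^z$ and is preserved by all these updates. Write $C_z^\circ$ for the interior of $C_z$ within its linear span $L_z$. Then

$$K_z=\{\rho\in C_z^\circ:\ \rho\cdot\mathbf 1=1\}.$$

Vectors in $C_z^\circ$ are strictly positive, because $\pi^z$ is.

The space $L=\bigoplus_zL_z$ is invariant under each $Q_u$. By irreducibility, the kernel of $Q_u$ on $L$ has dimension at most one. The image lies in $L_0=\{v\in L:v\cdot\mathbf 1=0\}$. Counting dimensions gives

$$LQ_u=L_0. \tag{S5.1}$$

Call a full memory *regular* if its posteriors span $L_z$ for every $z$.

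**Lemma 3.** *The blocks $p_i^z$ of full memories lie in $C_z$ and generate a dense convex subcone of it. The posteriors of a regular memory lie in $K_z$.*

*Proof.* Start a full memory in state 1, with $(Y,Z)$ distributed as $\pi$. Expanding the evolution in sensor changes and memory jumps shows that every block stays in $C_z$. The same holds in the stationary limit.

Let $C'_z\subseteq C_z$ be the closed convex cone generated by all such blocks. It contains $\pi^z$, from the one-state memory. We show that the family $(C'_z)$ is preserved by the Bayesian updates.

Take a block $v=p_i^z$ of a full memory. Add a state $*$ with action $u$. It is entered from $i$ at rate $\varepsilon$ when $Z=z$, and it returns to $i$ at rate $k_{z'}>0$ when $Z=z'$. The enlarged chain is irreducible, so its law is a limit of laws of full memories. As $\varepsilon\to0$, the vector $p_*/\varepsilon$ tends to the solution $q$ of

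$$k_{z'}q^{z'}=(qQ_u)^{z'}+\delta_{zz'}\,v.$$

Thus $q^{z'}\in C'_{z'}$ for all $z'$. Now let $k_{z'}\to\infty$ for all $z'\ne z$. Then

$$q^z\to v(k_z-Q_u^{zz})^{-1},\qquad k_{z'}q^{z'}\to v(k_z-Q_u^{zz})^{-1}Q_u^{zz'}.$$

The first limit shows that the resolvents of $Q_u^{zz}$ preserve $C'_z$. So does $e^{tQ_u^{zz}}=\lim_N(1-tQ_u^{zz}/N)^{-N}$. Multiplying the second limit by $k_z$ and letting $k_z\to\infty$ gives $vQ_u^{zz'}\in C'_{z'}$. By minimality, $C'_z=C_z$.

For a regular memory, let $k$ be the escape rate from $i$ when $Z=z$. Stationarity gives

$$p_i^z\,(1+k-Q^{zz}_{u_i})=p_i^z+\sum_{j\ne i}w^z_{ji}\,p_j^z+\sum_{z'\ne z}p_i^{z'}Q_{u_i}^{z'z}.$$

The right side is a strictly positive combination of a spanning subset of $C_z$, plus an element of $C_z$. It therefore lies in $C_z^\circ$. The resolvent is invertible on $L_z$ and preserves $C_z$, so it preserves $C_z^\circ$. ∎

**Flexibility of fluxes.** Suppose that $\rho_1,\dots,\rho_N$ span $L_z$, and allow fluxes of either sign. A unit flux $i\to j$ transfers the vector $\rho_i$ from $i$ to $j$. Subtracting a unit flux $i\to k$ gives a transfer of $\rho_i$ from $k$ to $j$. Hence the right side of Eq. (S1.1) maps signed fluxes *onto* the $N$-tuples in $L_z$ with zero sum.

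It follows that a strictly positive solution of Eq. (S1.1) survives, with a small change, any small perturbation of the posteriors and sources within $L_z$ that keeps $\sum_is_i^z=0$.

Call a pair $(v,u)$ a *cell* if $v^z\in C_z^\circ$ for every $z$.

**Lemma 4.** *Any finite list of cells $(v_\alpha,u_\alpha)$ occurs, up to positive factors, among the states of one regular memory.*

*Proof.* A dense convex subcone of $C_z$ contains $C_z^\circ$. By Lemma 3, we can choose finitely many full memories whose blocks generate, for each $z$, a cone with every $v_\alpha^z$ in its interior relative to $L_z$. Take their disjoint union and apply Lemma 1. For weak enough links, the result is a regular memory with the same property.

For each $z$, add the normalized blocks $\rho_\alpha$ of the vectors $v_\alpha$ one at a time, as nodes with zero source. Write $\rho_\alpha=\sum_i\theta_i\rho_i$ with $\theta_i>0$ for all existing nodes, so that $\sum_i\theta_i=1$. Put a flux $\delta\theta_i$ in each direction between $\alpha$ and $i$. The new node is balanced. The old nodes acquire imbalances of order $\delta$ with zero sum, which flexibility removes. All fluxes are now positive.

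Next give node $\alpha$ the vector $\varepsilon v_\alpha$ and the source $\varepsilon v_\alpha Q_{u_\alpha}$. By Eq. (S5.1), some $q\in L$ satisfies $qQ_{u_1}=\sum_\alpha v_\alpha Q_{u_\alpha}$. Replace the old vector $p_1$ by $p_1-\varepsilon q$, which restores zero total source. For small $\varepsilon$, flexibility gives positive fluxes that solve Eq. (S1.1). Normalizing gives the required memory. ∎

## S6. Proof of the Bellman principle

Write $H_\varphi(v,u)$ for the expression in braces in Eq. (10). It is defined on all cells and is homogeneous of degree one in $v$.

### S6.1. Every potential gives an upper bound

For a regular memory and an admissible $\varphi$, Lemma 3 and Eq. (9) give

$$\langle r\rangle-\mu P_m\le\sum_iH_\varphi(p_i,u_i)\le\sup_{v\cdot\mathbf 1=1,\ u}H_\varphi(v,u).$$

Given any other memory, add a regular one as a component of small weight and apply Lemma 1. This produces regular memories with arbitrarily close reward and power. Hence $V\le\sup H_\varphi$.

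### S6.2. Some potential is sharp

Let $E$ be the vector space of finitely supported functions $S$ that assign to each pair $(z,\rho)$, with $\rho\in K_z$, a vector in $L_z$, subject to $\sum_{z,\rho}S(z,\rho)\cdot\mathbf 1=0$. We use two kinds of building blocks, each with a source in $E$ and a cost.

| Building block | Source | Cost |
|---|---|---|
| Cell $(v,u)$ with posteriors $\rho_z$ | $\sum_z(vQ_u)^z\,\delta_{(z,\rho_z)}$ | $\ell(v,u)+(V\,v\cdot\mathbf 1-v\cdot r_u)/\mu$ |
| Channel between $\rho\ne\rho'$ in $K_z$, with $F,F'>0$ | $(F\rho-F'\rho')\,[\delta_{(z,\rho')}-\delta_{(z,\rho)}]$ | $\Psi(F,F')$ |

Let $\mathcal N(S)$ be the infimum of the total cost over finite collections of blocks with total source $S$. This function is positively homogeneous and subadditive. By Eq. (S1.1), every regular memory gives a collection with zero source, once its channels between equal posteriors are omitted.

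**Every source can be produced.** Let $S\in E$. By Lemma 4, there is a regular memory whose posteriors include the support of $S$ and whose states with action $u_0$ span $L$. By Eq. (S5.1), a signed combination of those states reproduces the totals $\sum_\rho S(z,\rho)$ for all $z$. The remainder has zero sum for each $z$, so signed fluxes reproduce it. Now add a large multiple of the memory itself. The source is unchanged, and all coefficients become positive. Thus $\mathcal N(S)<\infty$.

**A collection with zero source has nonnegative cost.** Take such a collection. Add $\varepsilon$ times a regular memory whose posteriors include the ends of all its channels. Treat each cell as a memory state, and attach each channel to two states with the required posteriors. Merge parallel channels, which cannot increase $\sum\Psi$.

After normalization, the hypotheses of Lemma 2 hold. The definition of $V$ then gives $\langle r\rangle-\mu(\ell+\sum\Psi)\le V$, so the enlarged collection has nonnegative cost. Letting $\varepsilon\to0$ proves the claim.

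**Separation.** We now have $\mathcal N(0)=0$ and $\mathcal N(S)\ge-\mathcal N(-S)>-\infty$. Hence $\mathcal N$ is a real-valued sublinear function on $E$. By the Hahn–Banach theorem, some linear functional lies below it. Every linear functional on $E$ has the form

$$S\mapsto\sum_{z,\rho}S(z,\rho)\cdot\varphi_z(\rho).$$

On a single channel, the inequality says that $\varphi$ satisfies Eq. (7). On a single cell, it says that $H_\varphi(v,u)\le V\,v\cdot\mathbf 1$. Together with Section S6.1, this proves Theorem 2. ∎

### S6.3. Convex programs and predictive information

**Finite programs.** Fix finitely many normalized cells. Maximize $\langle r\rangle-\mu(\ell+\sum\Psi)$ over their weights and over the fluxes between their posteriors, subject to unit total weight and zero source. The objective is concave and the constraints are linear. By Section S6.2, the value is at most $V$.

Cells drawn from any dense set of vectors $v$ suffice to approach $V$. Indeed, by Lemmas 1 and 4 there is a nearly optimal regular memory whose states with action $u_0$ span $L$. Move the direction of each $p_i$ slightly into the dense set. Restore zero total source by adjusting the weights of the spanning states, using Eq. (S5.1). Then adjust the fluxes by flexibility. All these changes can be made arbitrarily small.

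**Logarithmic score.** Without feedback, let $u$ be a positive distribution on environmental states and set

$$r_u(x)=\sum_{y'}\Pr(Y_{t+\tau}=y'\mid X_t=x)\ln\frac{u(y')}{\Pr(Y=y')}.$$

Optimizing each $u_i$ gives $\langle r\rangle=G_\tau$. Power is nonnegative by Eq. (S1.3), so $V(\mu)=\sup_{P_m\ge0}[G^*_\tau(P_m)-\mu P_m]$. A disjoint union of memories averages both $G_\tau$ and $P_m$. Hence $G^*_\tau$ is concave, as well as bounded and nondecreasing. Legendre inversion gives Eq. (11).

## S7. Least error probability for the sample-and-hold sensor

Different hidden Markov models can generate the same sensor signal [22]. We apply Eq. (S1.3) to a model chosen so that the bound is sharp. This corresponds to a logarithmic potential on a subinterval of the biases.

### S7.1. Equivalent hidden models

Let $b_z(i)=\langle YZ\,\mathbf 1_{Z=z,M=i}\rangle$, and let $W_z$ be the memory generator. The stationary master equation is equivalent to

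$$\begin{aligned}
0&=a_zW_z-\tfrac f2(a_z-\eta b_z)+\tfrac f2(a_{-z}-\eta b_{-z}),\\
0&=b_zW_z-\lambda b_z+\tfrac f2(\eta a_z-b_z)+\tfrac f2(\eta a_{-z}-b_{-z}).
\end{aligned} \tag{S7.1}$$

Define

$$g(m)=-\lambda m+\tfrac{f\eta}2(1-m^2),\qquad R(m)=\frac{\eta-m}{1-\eta m},\qquad \beta=\bar m(\gamma-\nu).$$

The hypothesis $f\sqrt{1-\eta^2}<\lambda$ is equivalent to $\beta>0$. On $[-1,1]$, the function $g$ changes from positive to negative at a single point $m_*\in(0,1)$. The map $R$ is nonincreasing, with $R(-1)=1$ and $R(0)=\eta$. Using $\eta-\bar m=\lambda\bar m/f$, we find

$$g(\bar m)=-\beta,\qquad R(\bar m)=\bar m+\beta/\nu. \tag{S7.2}$$

Hence $m_*<\bar m<R(\bar m)$.

Choose $m_0\in(-1,m_*)$ and put $m_1=R(m_0)$, so that $\bar m<m_1\le1$. Define a chain $(\xi,Z)$ with $\xi\in\{m_0,m_1\}$ by the rates

$$m_0\to m_1:\ \frac{g(m_0)}{m_1-m_0};\qquad m_1\to m_0:\ \frac{-g(m_1)}{m_1-m_0};\qquad (\xi,Z)\to(R(\xi),-Z):\ \tfrac f2(1-\eta\xi).$$

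For $\eta<1$, the map $R$ exchanges $m_0$ and $m_1$. For $\eta=1$, we have $m_1=1$ and no sensor change starts there. In both cases the chain is irreducible.

The switches at fixed $Z$ give $\xi$ the mean drift $g(\xi)$. Moreover,

$$g(\xi)-\tfrac f2(1-\eta\xi)\xi=-\lambda\xi+\tfrac f2(\eta-\xi),\qquad (1-\eta\xi)R(\xi)=\eta-\xi.$$

When this chain drives the memory, its master equation is therefore again Eq. (S7.1), with $\xi$ in place of $YZ$. The original $(a_z,b_z)$ define a stationary solution. By irreducibility on each component, it is the positive stationary law with the same component weights. The power, which depends only on $a_z$ and the rates, is unchanged. In addition,

$$\langle\xi\rangle=\bar m,\qquad \langle UZ\xi\rangle=\langle UY\rangle=\bar mc.$$

The last equality holds because $\langle U_tY_{t+\tau}\rangle=e^{-\lambda\tau}\langle UY\rangle$.

**Choice of the model.** The variance of $\xi$ is $\omega(m_0)=(R(m_0)-\bar m)(\bar m-m_0)$. For a given $A>0$, we require

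$$\omega=\frac{\beta\bar m}{\nu+(f/2)\,A/\sinh A}. \tag{S7.3}$$

Since $\nu<f/2$, this target lies strictly between $\beta\bar m/f$ and $\beta\bar m/\nu$. At one end of the range of $m_0$, Eq. (S7.2) gives

$$\omega(-1)=1-\bar m^2\ge\bar m\,[R(\bar m)-\bar m]=\beta\bar m/\nu.$$

At the other end, $\beta=g(m_*)-g(\bar m)\ge\lambda(\bar m-m_*)$ and $R(m_*)-\bar m\le\eta-\bar m=\lambda\bar m/f$. Hence $\omega(m_*)\le\beta\bar m/f$. By continuity, some $m_0\in(-1,m_*)$ satisfies Eq. (S7.3).

### S7.2. The bound and its attainment

For a state $x$ of the new chain, let $t_x=\langle UZ\mid x\rangle$. Across a sensor change $x\to x'$, reducing $M$ to $U$ gives $D_{\rm KL}(\kappa_x\|\kappa_{x'})\ge d(t_x,t_{x'})$, where

$$d(t,t')=\frac{1+t}2\ln\frac{1+t}{1-t'}+\frac{1-t}2\ln\frac{1-t}{1+t'}.$$

This function is jointly convex. Its tangent plane at $t=t'=\tanh(A/2)$ gives

$$d(t,t')\ge At+t'\sinh A-\tanh(A/2)\sinh A. \tag{S7.4}$$

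Per unit stationary probability of a state, sensor changes leave it at the rate $\nu-(f\eta/2)(\xi-\bar m)$. By symmetry in $Z$, the corresponding arrival rate depends only on $\xi$, and so is affine in $\xi$. Its mean is $\nu$, and its covariance with $\xi$ is $(f/2)(\eta-\bar m)-\nu\bar m=\beta$. It therefore equals $\nu+(\beta/\omega)(\xi-\bar m)$.

Keep only the sensor changes in Eq. (S1.3) and insert Eq. (S7.4):

$$P_m\ge\nu(A+\sinh A)\langle UZ\rangle+\Big[\frac\beta\omega\sinh A-\frac{f\eta}2A\Big]\langle UZ(\xi-\bar m)\rangle-\nu\tanh(A/2)\sinh A.$$

By Eqs. (12) and (S7.3), the bracket equals $\nu(A+\sinh A)/\bar m$. Thus, for every $A>0$,

$$P_m\ge\nu\,\big[(A+\sinh A)\,c-\tanh(A/2)\sinh A\big].$$

If $c\ge1$, the right side is unbounded in $A$, which is impossible. For $0<c<1$, choosing $\tanh(A/2)=c$ gives Eq. (13). The case $c=0$ is Eq. (S1.3). Negative $c$ follows by reversing $U$.

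For attainment, take $M=U=\pm1$ and the record $p_U(y,z)=\pi(y,z)(1+cUz)/2$. It has $\langle UY\rangle=\bar mc$ and $\ell=\nu c\ln[(1+c)/(1-c)]$. For each $z$, its two states have equal posteriors. Lemma 2 therefore realizes it with limiting power $\ell$. This proves Theorem 3. ∎

## S8. Domain of validity

**Rates and channels.** The lower bounds on power remain true when rates are capped. They also hold when parallel channels are counted separately, because $\Psi$ is subadditive. The statements about attainment require freely adjustable rates.

**Limitations of the approach.** Equation (1) is proved for two environmental states. For predictive information, Eqs. (10) and (11) give an exact variational formula, which we do not evaluate in closed form. The minimizing potential is not claimed to be smooth, so admissibility in Theorem 2 means Eq. (7). Theorem 3 makes no claim for $f\sqrt{1-\eta^2}\ge2\gamma$. With feedback, any work spent on the environment or on sampling must be included in the reward. Inertial and quantum memories are not covered.
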